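\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\softmax}{softmax}

\title{\textbf{The Speed of Thought: Tropical Path-Finding Costs a Transformer Exactly One Layer per Hop}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine how many attention layers are needed to compute $A^{\otimes L}\otimes V$, where $A_{ij}=\langle q_i,k_j\rangle$ is a score matrix on $n$ tokens and $\otimes$ is the \emph{tropical} (max-plus) product. For fixed $L$ and large $n$ the answer is exactly $L$, so one Bellman--Ford update per layer is optimal. The weight of the single best $L$-hop chain needs exactly $\lceil L/2\rceil+1$ layers, and a chain of thought of $n^{1-\varepsilon}$ steps does not save even one of them. The lower bounds are unconditional. They hold for bidirectional hard attention with unlimited width and precision, arbitrary positional encodings and feed-forward maps, $n^{c}$ heads and $n^{1+c}$ positions, where $c=\Omega(\varepsilon/L^3)$. They also hold for softmax attention at every temperature, provided the network tolerates noise of size $n^{-c}$ in its heads.
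\end{abstract}

\section{Introduction}

Self-attention \cite{Vaswani2017} turns $n$ tokens into a weighted graph with edge weights $A_{ij}=\langle q_i,k_j\rangle$. Alpay and Senturk \cite{Alpay2026} proposed that, as the inverse temperature $\beta$ tends to infinity, $L$ layers find optimal $L$-hop chains in this graph. That is, they compute
\begin{equation}\label{eq:power}
Y^{(L)}_i=(A^{\otimes L}\otimes V)_i=\max_{j_1,\dots,j_L}\bigl\{A_{ij_1}+A_{j_1j_2}+\dots+A_{j_{L-1}j_L}+v_{j_L}\bigr\}
\end{equation}
by one Bellman--Ford update \cite{Bellman1958} per layer. Their identity needs a correction. Without ties, the $i$-th entry of $\softmax(\beta A)V$ tends to $v_{\sigma(i)}$, where $\sigma(i)=\argmax_jA_{ij}$. For the row $(\frac12,0)$ and $V=(0,1)^\top$ this limit is $0$, while the tropical product is $1$. Repeating the limit therefore follows the \emph{greedy} chain $i,\sigma(i),\sigma^2(i),\dots$. However, if the current value of each token is appended to its key, then $L$ layers do compute \eqref{eq:power} (Lemma~\ref{lem:upper}). Other tropical forms of attention appear in \cite{Hashemi2025,Su2026}.

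We ask whether a Transformer can go faster than one hop per layer. For the greedy chain it can: pointer doubling covers $L$ hops in $O(\log L)$ layers, as in the work of Sanford, Hsu and Telgarsky \cite{Sanford2024}. Our contribution is that optimal chains allow no such saving. For networks with $n^{o(1)}$ heads and $n^{1+o(1)}$ positions, and for every fixed $L$, the least possible number of layers is
\[
L\quad\text{for the vector }A^{\otimes L}\otimes V,\qquad\qquad
\lceil L/2\rceil+1\quad\text{for its largest entry}.
\]
The second number is unchanged by $n^{1-\varepsilon}$ steps of chain of thought (CoT). Theorem~\ref{thm:main} proves this for hard attention, already for queries and keys in the plane. With polylogarithmically many heads and no extra positions, it allows $L$ to grow up to a small multiple of $(\log n/\log\log n)^{1/3}$. Corollary~\ref{cor:soft} treats softmax attention. Both rest on a \emph{light cone} theorem, illustrated in Figure~\ref{fig:cone}. On a suitable random input, information about a hidden path spreads from its ends by at most one edge per layer, even though every token can attend to every other.

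Earlier lower bounds do not decide this question. The multi-layer bounds for hop and graph problems in \cite{Sanford2024,SanfordGraph2024} are logarithmic and rest on a conjecture about parallel computation. Chen, Peng and Wu \cite{Chen2024} proved an unconditional bound for narrow decoders, but it relies on the causal mask, and an encoder solves their $L$-step task in $O(\log L)$ layers. The depth hierarchies in \cite{Yang2024,Yang2025} concern networks whose parameters do not depend on $n$ and whose positional encodings are restricted. Hard attention can be analyzed by random restrictions \cite{Hahn2020} and simulated by small-depth circuits \cite{Hao2022}, for which near-optimal bounds on distance-$L$ connectivity are known \cite{COST2016}. Yet polynomial-size circuits solve that problem in depth $O(\log L)$, so this route cannot give a linear bound. Finally, the linear CoT bounds of Amiri et al.\ \cite{Amiri2025} apply to functions that are hard at every constant depth. Ours applies to a function that needs no CoT once one layer is added.

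Several ingredients are borrowed. The hard graphs resemble those of Guruswami and Onak \cite{Guruswami2016} for multipass streaming. Tracking sensitivity to parts of a planted subgraph is Rossman's method \cite{Rossman2008,Rossman2014}. The sensitivity bounds come from H{\aa}stad's switching lemma \cite{Hastad1986}. The new step is the light cone theorem, which controls a whole attention layer, with its quadratically many comparisons, at the cost of exactly one hop.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$ and use $[a,b]$ for intervals of integers. Distances between distributions are in total variation.

\begin{definition}[Tokens and Optimal Chains]
An input consists of $n$ tokens $(q_i,k_i,v_i)$, with $q_i,k_i$ in the unit ball of $\mathbb R^d$ and $v_i\in[0,1]\subset\mathbb R$. The tropical product is $(A\otimes V)_i=\max_j\{A_{ij}+v_j\}$. Applying it $L$ times gives the vector $Y^{(L)}$ in \eqref{eq:power}. The weight of the best chain is $\omega_L=\max_iY_i^{(L)}$.
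\end{definition}

\begin{definition}[Attention Networks]
A \emph{hard-attention network} has $T\ge n$ positions. The initial state of position $r\le n$ is a function of $r$ and the $r$-th token. The remaining \emph{scratch} positions start in fixed states. Each layer has $H$ heads. A head at position $r$ ranks the pairs $(j,\text{state of }j)$ and returns the top pair. The ranking is a total order on all possible pairs, and it may depend arbitrarily on the layer, the head, $r$ and the state of $r$. The new state of $r$ is an arbitrary function of its old state and the $H$ returned pairs. Outputs are functions of final states. All of these choices may depend on $n$. This covers dot-product scores of any width, masks, positional encodings and leftmost or rightmost tie-breaking; compare \cite{Hao2022}. A \emph{randomized} network is a distribution over such networks.

A \emph{CoT step} appends a position whose initial state is a function of the final state of the preceding position. It passes through the same number of layers, attending to itself and all earlier positions, which are not recomputed. A scalar answer is read at the last position.

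In a \emph{softmax network}, a head instead returns $\sum_j\alpha_j\nu_j$. The value $\nu_j$ depends on $j$ and its state and lies in the unit ball of a Euclidean space of any dimension. The weights $\alpha_j$ are the softmax, at any $\beta\in(0,\infty]$, of scores that depend arbitrarily on $r$, $j$ and their states. The network is \emph{$\eta$-robustly accurate} if its error is less than $1/4$ on every input, even when each head output is perturbed by an arbitrary vector of norm at most $\eta$.
\end{definition}

The upper bounds come from the familiar match between neural aggregation and dynamic programming \cite{Xu2020}.

\begin{lemma}[Bellman--Ford by Attention]\label{lem:upper}
Hard dot-product attention of width $O(d)$ computes $Y^{(L)}$ with $L$ layers and one head, and $\omega_L$ with $\lceil L/2\rceil+1$ layers and two heads. No scratch positions or CoT steps are needed. At any $\beta\ge10(L+1)\ln n$, the corresponding softmax networks are $\eta$-robustly accurate for $\eta=1/(20(L+3)^2)$.
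\end{lemma}

\begin{proof}
Each token keeps a number $y_j$, initially $v_j$. Use the query $(q_i,1)$, the key $(k_j,y_j)$ and the value $(k_j,y_j)/(L+3)$. Replace $y_i$ by $L+3$ times the inner product of the query with the head output. Under hard attention this is the update $y\mapsto A\otimes y$. A second head, with $q$ and $k$ exchanged, computes $U^{(t+1)}_j=\max_i\{U^{(t)}_i+A_{ij}\}$ from $U^{(0)}=0$. One more layer gives
\[
\omega_L=\max_j\bigl\{U_j^{(\lfloor L/2\rfloor)}+Y_j^{(\lceil L/2\rceil)}\bigr\}.
\]
A softmax average of the scores is within $(\ln n)/\beta$ of their maximum, because the weights have entropy at most $\ln n$. A perturbation adds at most $2(L+3)\eta$. Maximization does not expand the supremum norm, so the total error is at most $(L+1)\bigl((\ln n)/\beta+2(L+3)\eta\bigr)\le1/5$. In particular, all values stay in the unit ball.
\end{proof}

For the lower bounds we may assume that a hard-attention network forgets nothing: the new state of a position is the tuple of its old state and the $H$ returned pairs. Let $s_r^t$ be the state of $r$ after $t$ layers.

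\begin{definition}[Readers]
A \emph{probe} of layer $t$ specifies a total order on all possible pairs and receives the top pair among $(1,s_1^t),\dots,(T,s_T^t)$. A \emph{reader} with budget $R$ makes at most $R$ probes, each chosen according to the earlier answers. Its \emph{record} is the sequence of answers.
\end{definition}

One probe can fetch the state of a given position. Hence $s^{t+1}_r$ is the record of a reader of layer $t$ with budget $H+1$.

\begin{lemma}[Agreement]\label{lem:agree}
Suppose a reader of layer $t$ has the same record on all inputs in a family $\mathcal F$. Let $x$ be an input on which each position has the same layer-$t$ state as on some member of $\mathcal F$. Then the reader has that record on $x$ too.
\end{lemma}

\begin{proof}
Use induction on the probes. If the next answer is $(j,s)$ throughout $\mathcal F$, then $j$ has state $s$ throughout $\mathcal F$, and hence on $x$. Every other pair present on $x$ is present on a member of $\mathcal F$, so it ranks below $(j,s)$.
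\end{proof}

A \emph{decision list of width $w$} on Boolean variables is an ordered list of satisfiable conjunctions of at most $w$ literals, at least one of which is true on each input. Its value is the index of the first true conjunction. We need a variant of the switching lemmas in \cite{Hastad1986,Hastad2014}. The proof is Razborov's encoding argument; see \cite{Beame1994}.

\begin{lemma}[Adaptive Switching]\label{lem:switch}
A procedure evaluates at most $R$ decision lists of width $w$, each chosen according to the earlier values. Independently leave each variable free with probability $p=1/(33w)$, and otherwise fix it to a uniform bit. Except with probability $2^{R-s}$, the sequence of values is then computed by a decision tree of depth less than $s$.
\end{lemma}

\begin{proof}
Given the restriction $\rho$, build a tree as follows. Find the first conjunction of the current list that is not yet falsified. If it is satisfied, pass to the next list. Otherwise query all its free variables, as one \emph{batch}, and repeat.

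Suppose some branch makes at least $s$ queries, and cut it after the $s$-th. Let its batches come from conjunctions $C_1,\dots,C_h$. Let $\pi_i$ be the answers in batch $i$, and let $\sigma_i$ set the same variables in agreement with $C_i$. Encode $\rho$ by the restriction $\rho\sigma_1\cdots\sigma_h$ and a code. For each of the $s$ variables, the code gives its place in its conjunction, its answer, and whether it ends a batch. The code also gives the nondecreasing sequence of the numbers of the lists in which the batches occur. There are at most $(4w)^s2^{R+s}$ codes.

This encoding is injective. Suppose we know $\rho_i=\rho\pi_1\cdots\pi_{i-1}\sigma_i\cdots\sigma_h$. In each list before the one containing batch $i$, the first conjunction not falsified by $\rho_i$ gives the value of that list. So we can replay the procedure up to the list containing batch $i$. There the first conjunction not falsified by $\rho_i$ is $C_i$. The code now identifies the batch and $\pi_i$, which gives $\rho_{i+1}$. In the end we know all the batches, and hence $\rho$.

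The probability of $\rho$ is $(2p/(1-p))^s\le(16w)^{-s}$ times that of $\rho\sigma_1\cdots\sigma_h$. Summing over codes gives the bound $(4w)^s2^{R+s}(16w)^{-s}=2^{R-s}$.
\end{proof}

\begin{lemma}[Low Sensitivity]\label{lem:sens}
Let $\Lambda$ be an integer with $\log_2n\le\Lambda\le n$, $H\le\Lambda$ and $T\le\Lambda n$. Suppose the input is determined by a uniform bit string $z$, and each token depends on at most one bit. Fix at most $T$ readers of layer $t$, each with budget $R\ge1$. Except with probability $2(t+1)/n$, the record of each reader is changed by fewer than $R(165\Lambda)^{t+2}$ of the single-bit flips of $z$.
\end{lemma}

\begin{proof}
Put $w=5\Lambda$ and $p=1/(165\Lambda)$. Suppose every state of some layer is computed by a decision tree of depth at most $w$, as is true for layer $0$. Then a probe of that layer is a decision list of width $w$: list the leaves of all the trees, from the best pair to the worst. Apply Lemma~\ref{lem:switch}. After a random restriction, a given state of the next layer has a tree of depth less than $w$, except with probability $2^{H+1-w}\le n^{-3}$. There are $T\le n^2$ states.

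Do this $t$ times, and once more for the readers, with $s=R+3\Lambda$. Except with probability $(t+1)/n$, all records then have trees of depth less than $4R\Lambda$. The combined restriction can be sampled by fixing the bits of $z$ outside an independent random set $U$ of density $p^{t+1}$. When it succeeds, each record is sensitive at $z$ to fewer than $4R\Lambda$ bits of $U$.

Suppose instead that some record is sensitive at $z$ to at least $R(165\Lambda)^{t+2}$ bits. The number of these bits in $U$ is binomial with mean at least $165R\Lambda$. By Chebyshev's inequality it exceeds $4R\Lambda$ with probability at least $1/2$. So such $z$ have probability at most $2(t+1)/n$.
\end{proof}

We will apply Lemma~\ref{lem:sens} by \emph{resampling}. Draw two independent copies of each piece of the input, and let a uniform bit decide which copy is active and which is in reserve. Once the copies are fixed, the lemma applies. Flipping a bit replaces one piece by its reserve copy.

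\section{Exact Depth of Tropical Path-Finding}

Fix integers $\ell\ge1$ and $\Lambda\ge\max\{2,\log_2n\}$, and a deterministic hard-attention network with $H\le\Lambda$ and $T\le\Lambda n$. Put
\[
\Gamma=(165\Lambda)^{\ell+2},\quad D=\Gamma^{5\ell},\quad N=D^{\ell+2},\quad m=ND,\quad G=\Bigl\lfloor\frac{n}{(\ell+1)m}\Bigr\rfloor ,
\]
and assume $G\ge1$. Then $m=\Lambda^{O(\ell^3)}$ and $T/(Gm)\le2(\ell+1)\Lambda\le\Gamma$. Since $n\ge D\ge\Gamma^5$, we also have
\[
\delta\coloneqq\frac{2(\ell+1)}n+\frac{\ell+1}{\sqrt D}+\frac{2^{\ell+1}}D\le\frac1{2\Gamma}.
\]

A \emph{table} has levels $0,\dots,\ell$, each with $m$ cells. A cell holds a pair of \emph{names} $(u,u')\in[N]^2$. At level $a$, this pair is an edge from the vertex $(a-1,u)$ to the vertex $(a,u')$. A \emph{crossing} is a path from $(-1,1)$ to $(\ell,1)$. An \emph{edit} specifies a cell and a new content for it.

An input consists of $G$ \emph{blocks}, each either a table or empty. Give all the vertices of all the blocks distinct unit vectors in $\mathbb R^d$. Each cell occupies its own position and becomes a token, whose query is the vector of its tail and whose key is the vector of its head. Its value is $1$ if its tail is $(-1,1)$, and $0$ otherwise. There is one exception: a cell of level $\ell$ whose head is not $(\ell,1)$ has query $0$. Empty blocks and leftover input positions hold zero tokens. Thus all scores are at most $1$, and $A_{ij}=1$ exactly when $q_i\ne0$ and edge $i$ starts where edge $j$ ends.

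The random \emph{background} is drawn block by block. Take two independent uniform tables, one active and one in reserve. Call the block \emph{clean} if their edges together contain no crossing. Use the active table if the block is clean, and leave the block empty otherwise. Counting possible crossings gives
\begin{equation}\label{eq:clean}
\Pr[\text{the block is not clean}]\le N^{\ell}(2m/N^2)^{\ell+1}=2^{\ell+1}/D .
\end{equation}

Next we plant a path. Choose a block $g$ uniformly and let $X$ be its active table. Independently choose uniform names $u_0,\dots,u_{\ell-1}$ and a uniform cell $p_a$ in each level $a$, and put $u_{-1}=u_\ell=1$. \emph{Link $a$} is the edit that writes $(u_{a-1},u_a)$ into $p_a$. For $Q\subseteq[0,\ell]$ and a table $y$, let $y^Q$ be the result of applying the links in $Q$ to $y$. \emph{Input $Q$} is the background with block $g$ replaced by $X^Q$, whether or not that block is clean. We write $s^t_r(Q)$ for the states on this input.

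An index $b$ is \emph{fresh over} $J\subseteq[0,\ell]$ if $b\notin J$ and at least one of $b-1,b+1$ lies in $[0,\ell]\setminus J$. The name that link $b$ shares with that neighbor is uniform, and no link in $J$ uses it. We call it the \emph{free name}. An index that is fresh over $J$ is fresh over every subset of $J$.

\begin{lemma}[Fresh Links]\label{lem:fresh}
Let $b$ be fresh over $J$. Condition on $g$, the other blocks, the cells $p_a$ with $a\neq b$, and all names except the free name. This fixes the links in $J$.
\begin{enumerate}
\item[(i)] The table $X^{\{b\}}$ is within $1/\sqrt D$ of uniform.
\item[(ii)] Let $S$ assign to each table a set of at most $s$ edits. Then link $b$ belongs to $S(X)$ with probability at most $s/(mN)$. The edit that undoes link $b$ belongs to $S(X^{\{b\}})$ with probability at most $s/(mN)$.
\end{enumerate}
Consequently, for every proper subset $Q$ of $[0,\ell]$, the table $X^Q$ is within $(\ell+1)/\sqrt D$ of uniform, given only $g$ and the other blocks.
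\end{lemma}

\begin{proof}
One of the two names of link $b$ is fixed. Let $B(y)$ count the level-$b$ cells of $y$ that have this name in that place. The density of $X^{\{b\}}$ with respect to the uniform law is $B/D$. Under the uniform law, $B$ is binomial with mean $D$ and variance at most $D$. This proves (i).

Link $b$ is uniform on a set of $mN$ edits and independent of $X$, which gives the first claim of (ii). For the second, let $\Omega$ be the set of tables. Prescribing both $X^{\{b\}}=y$ and the undoing edit determines $X$, $p_b$ and the free name. So this event has probability at most $1/(|\Omega|mN)$. Sum over $y$ and the edits in $S(y)$.

Finally, choose $c\notin Q$. Add the elements of $Q$ below $c$ in increasing order, and then those above $c$ in decreasing order. Each is fresh over its predecessors. Links commute, so by (i) each addition moves the law of the table by at most $1/\sqrt D$.
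\end{proof}

We now single out the positions that notice a link. Put
\[
M_t=\Gamma^{5t},\qquad E^t=[0,t-1]\cup[\ell-t+1,\ell],
\]
so that $E^0=\emptyset$. Call $b$ \emph{$t$-central} if $t<b<\ell-t$.

For $2(t+1)<\ell$, let $F_r^t$ be the record of the following reader of layer $t$. It fetches $s_r^t$. Then, for each head of $r$ in layer $t+1$, it lists the top $(\ell+1)M_t+1$ pairs in that head's order. This takes one probe per pair, since pairs already listed can be moved to the bottom of the order. The record $F_r^t$ determines $s_r^{t+1}$. The budget is at most $\Gamma M_t$, so the bound in Lemma~\ref{lem:sens} for these readers is at most $\Gamma^2M_t$. Define
\[
Z^t(Q,b)=\{r: F_r^t(Q\cup\{b\})\ne F_r^t(Q)\}.
\]
Let $W_a^0$ consist of the position of the cell $p_a$ in block $g$, and put
\[
W_a^{t+1}=\begin{cases}W_a^t\cup Z^t(\emptyset,a)&\text{if $a$ is $t$-central},\\ W_a^t&\text{otherwise},\end{cases}
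\qquad W^t=\bigcup_aW_a^t .
\]
Given $g$ and the other blocks, $W_a^t$ depends only on $X$ and link $a$.

\begin{lemma}[Few Positions Notice a Link]\label{lem:typical}
With probability at least $0.99$, the following hold for all $t\geq0$ with $2(t+1)<\ell$ and all $a,b,Q$.
\begin{enumerate}
\item[(P1)] If $b$ is $t$-central and $Q\subseteq E^t$, then $|Z^t(Q,b)|\le\Gamma^4M_t$. In particular $|W_a^{t+1}|\le M_{t+1}$.
\item[(P2)] If $b$ is fresh over $Q\cup\{a\}$, then $W_a^{t+1}\cap Z^t(Q,b)=\emptyset$.
\item[(P3)] If $b$ is $t$-central and $Q\subseteq E^t$, then $Z^t(Q,b)\subseteq Z^t(\emptyset,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $g$ and the other blocks, call a table \emph{$t$-good} if, when it is placed in block $g$, each $F^t_r$ is changed by at most $2\Gamma^2M_tN^2$ of its edits. Let (P0) be the property that $X^Q$ is $t$-good for all $t$ as above and all proper $Q$. We bound the failure probability of each instance of each property.

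\emph{(P0).} Suppose $X$ is not $t$-good, as witnessed by $r$. Count the cells whose replacement by their reserve content changes $F_r^t$. Given $X$, this is a sum of independent indicators with mean more than $2\Gamma^2M_t$. It is therefore at least $\Gamma^2M_t$ with probability at least $1/2$. By Lemma~\ref{lem:sens}, with one bit for each cell of block $g$, the table $X$ fails to be $t$-good with probability at most $4(t+1)/n$. By Lemma~\ref{lem:fresh}, $X^Q$ fails with probability at most $2\delta\le1/\Gamma$.

\emph{(P1).} Link $b$ is a uniform edit of level $b$ and is independent of $X^Q$. So we may take $Q=\emptyset$, at a cost of $(\ell+1)/\sqrt D$ in probability. We may also take the new content of $p_b$ to be its reserve content.

Now apply Lemma~\ref{lem:sens} to the whole background, with one bit for each cell of each block. This is allowed because exchanging the active and reserve contents of a cell does not affect cleanness. Except with probability $2(t+1)/n$, each of the $T$ records is sensitive to at most $\Gamma^2M_t$ cells. The average number of records sensitive to one of the $Gm$ cells of level $b$ is then at most $T\Gamma^2M_t/(Gm)\le\Gamma^3M_t$. The cell $p_b$ of block $g$ is uniform among these cells and independent of the tables. If block $g$ is clean, the records sensitive to it are those indexed by $Z^t(\emptyset,b)$. By \eqref{eq:clean} and Markov's inequality, the failure probability is at most $\delta+1/\Gamma\le2/\Gamma$. The bound on $|W_a^{t+1}|$ follows by induction on $t$.

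\emph{(P2).} Condition as in Lemma~\ref{lem:fresh}, with $J=Q\cup\{a\}$. If $X^Q$ is $t$-good and $|W_a^{t+1}|\le M_{t+1}$, let $S(X)$ be the set of edits of $X^Q$ that change $F_r^t$ for some $r\in W_a^{t+1}$. Otherwise let $S(X)$ be empty. If (P0) and (P1) hold but this instance of (P2) fails, then link $b$ belongs to $S(X)$. Since $2t+3\le\ell$, this has probability at most
\[
\frac{2\Gamma^2M_tM_{t+1}N^2}{mN}=\frac{2\Gamma^{10t+7}}{D}\le\frac1\Gamma .
\]

\emph{(P3).} Let $Q\ne\emptyset$. Let $a$ be the largest element of $Q\cap[0,t-1]$, or the smallest element of $Q$ if that set is empty. Put $Q'=Q\setminus\{a\}$. Then $a$ is fresh over $Q'\cup\{b\}$, and we condition accordingly.

For a table $y$, let $Z_y$ be the set of $r$ for which $F_r^t$ differs between $y^{Q'}$ and $y^{Q'\cup\{b\}}$. If both tables are $t$-good and $|Z_y|\le M_{t+1}$, let $S(y)$ be the set of edits that change $F^t_r$, for some $r\in Z_y$, at one of these two tables. Otherwise let $S(y)$ be empty. By Lemma~\ref{lem:fresh} and the calculation above, the edit undoing link $a$ belongs to $S(X^{\{a\}})$ with probability at most $2/\Gamma$.

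Suppose it does not, and that (P0) and (P1) hold. For $y=X^{\{a\}}$ we have $Z_y=Z^t(Q,b)$. So every $r\in Z^t(Q,b)$ satisfies
\[
F_r^t(Q')=F_r^t(Q)\ne F_r^t(Q\cup\{b\})=F_r^t(Q'\cup\{b\}).
\]
Thus $Z^t(Q,b)\subseteq Z^t(Q',b)$. These inclusions give (P3) by induction on $|Q|$.

We have excluded at most $4(\ell+1)^32^{\ell+1}$ events, each of probability at most $2/\Gamma$. Since $\Gamma\ge330^{\ell+2}$, their total probability is less than $0.01$.
\end{proof}

Say that $s_r^t$ is \emph{supported on} $I$ if $s_r^t(Q)=s_r^t(Q\cap I)$ for every $Q\subseteq[0,\ell]$. For $2t<\ell$, put
\[
I_a^t=\begin{cases}[0,a]&\text{if }a\le t,\\ \{a\}&\text{if }t<a<\ell-t,\\ [a,\ell]&\text{if }a\ge\ell-t.\end{cases}
\]
The estimates so far concern incomplete paths, which are statistically hidden. The next theorem also covers the complete path.

\begin{theorem}[Light Cone of Self-Attention]\label{thm:cone}
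Assume (P1)--(P3) and let $2t<\ell$. If $r\in W_a^t$, then $s_r^t$ is supported on $I_a^t$. If $r\notin W^t$, then $s_r^t$ is supported on $E^t$.
\end{theorem}

\begin{proof}
For $t=0$, each state depends only on its own token, and the claim is clear. Assume the claim for $t$, and let $2(t+1)<\ell$. For each position $j$, choose a support $J_j$ of $s_j^t$ given by the claim. Each $J_j$ is either a subset of $E^{t+1}$ or a $t$-central singleton. Fix $Q$.

\emph{Case 1: $r\in W_a^{t+1}$.} Put $I=I_a^{t+1}$. We first show that, for each $j$, the elements of $J_j\setminus I$ can be added to $I$ one at a time, each fresh over the set built so far.

Suppose $J_j=\{b\}$ is $t$-central and $b\notin I$. Then $b$ has two neighbors in $[0,\ell]$, and the interval $I$ contains at most one of them. So $b$ is fresh over $I$.

Suppose $J_j\subseteq E^{t+1}$. Add the missing elements of $J_j\cap[0,t]$ in increasing order, and then those of $J_j\cap[\ell-t,\ell]$ in decreasing order. The left endpoint of $I$ is either $0$ or greater than $t+1$. Hence $b\le t$ and $b\notin I$ imply $b+1\notin I$. The index $b+1$ has not been added earlier either, so $b$ is fresh. The right side is symmetric, because $\ell-t-1>t$.

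Now put $Q_j=Q\cap(I\cup J_j)$. We pass from $Q\cap I$ to $Q_j$ by adding links in the order just described. Since $a\in I$, property (P2) applies at each step, and so
\[
F_r^t(Q_j)=F_r^t(Q\cap I)\quad\text{for every }j.
\]
Also $s_j^t(Q)=s_j^t(Q_j)$, because $Q$ and $Q_j$ agree on $J_j$. Lemma~\ref{lem:agree}, applied to the family of inputs $Q_j$, gives $F_r^t(Q)=F_r^t(Q\cap I)$. Therefore $s_r^{t+1}(Q)=s_r^{t+1}(Q\cap I)$.

\emph{Case 2: $r\notin W^{t+1}$.} Put $P=Q\cap E^t$ and $P'=Q\cap E^{t+1}$. The state $s_r^t$ is supported on $E^t$. So this state, and the orders of the heads of $r$, are the same on all inputs that meet $E^t$ in $P$.

Fix a head. By (P1) we have $|W^t|\le(\ell+1)M_t$. Hence the list of this head in $F_r^t(P)$ contains a pair $(j_0,s)$ with $j_0\notin W^t$. The state of $j_0$ is supported on $E^t$, so this pair is also present on inputs $Q$ and $P'$.

Let $j$ be any position with $s_j^t(Q)\ne s_j^t(P')$. Then $J_j=\{b\}$ for a $t$-central $b\in Q$, and the two states are $s_j^t(P\cup\{b\})$ and $s_j^t(P)$. Since $r\notin W_b^{t+1}$, property (P3) gives $F_r^t(P\cup\{b\})=F_r^t(P)$. The head thus has the same list on these two inputs. The position $j$ has different states on them, so it is not on the list. Both of its pairs therefore rank below $(j_0,s)$, and $j$ wins on neither $Q$ nor $P'$.

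All other positions have equal states on $Q$ and $P'$. So each head returns the same pair on both inputs, and $s_r^{t+1}(Q)=s_r^{t+1}(P')$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tabular}{c ccccccc c}
\toprule
& $W_0^t$ & $W_1^t$ & $W_2^t$ & $W_3^t$ & $W_4^t$ & $W_5^t$ & $W_6^t$ & other positions\\
\midrule
$t=0$ & $\{0\}$ & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{4\}$ & $\{5\}$ & $\{6\}$ & $\emptyset$\\
$t=1$ & $\{0\}$ & $[0,1]$ & $\{2\}$ & $\{3\}$ & $\{4\}$ & $[5,6]$ & $\{6\}$ & $\{0,6\}$\\
$t=2$ & $\{0\}$ & $[0,1]$ & $[0,2]$ & $\{3\}$ & $[4,6]$ & $[5,6]$ & $\{6\}$ & $\{0,1,5,6\}$\\
\bottomrule
\end{tabular}
\caption{The light cone for $\ell=6$. Each entry lists the planted links on which a state may depend after $t$ layers. After two layers, the token holding link $3$ is still unaffected by every other link, including its two neighbors.}
\label{fig:cone}
\end{figure}

\begin{theorem}[One Layer per Hop]\label{thm:main}
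There is an absolute constant $C$ with the following property. Let $L\ge1$, $n$ and $\Lambda\ge\max\{2,\log_2n\}$ be integers with $\Lambda^{CL^3}\le n$. Consider a randomized hard-attention network with at most $\Lambda$ heads per layer and at most $\Lambda n$ positions, on tokens with $d=2$.
\begin{enumerate}
\item[(a)] If, on every input, each position $i\le n$ outputs $Y^{(L)}_i$ with probability at least $2/3$, then the network has at least $L$ layers.
\item[(b)] If, on every input, it outputs $\omega_L$ with probability at least $2/3$ after at most $n/\Lambda^{CL^3}$ CoT steps, then it has at least $\lceil L/2\rceil+1$ layers.
\end{enumerate}
For $d\ge C\log_2n$, the same bounds hold for approximation with additive error less than $1/4$. Both bounds are attained.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} attains the bounds. For the lower bounds we use $\ell\le2L$, so $G\ge1$ when $C$ is large. We first consider a deterministic network with one layer too few. A shallower network can be padded with idle layers.

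(a) Take $\ell=2L$ and $t=L-1$. Let $i$ be the position of the cell $p_L$ in block $g$. Then $i\in W_L^t$ and $I_L^t=\{L\}$. By Lemma~\ref{lem:typical} and Theorem~\ref{thm:cone}, with probability at least $0.99$ the output of $i$ is the same on the inputs $\{L\}$ and $[0,\ell]$. On the second input, $Y_i^{(L)}=L+1$. On the first, it is smaller unless $X$ contains a path from $(-1,1)$ to $(L-1,u_{L-1})$. Such a path exists with probability at most $N^{L-1}(m/N^2)^L=D^L/N\le1/D$.

(b) Take $\ell=L$ and $t=\lceil L/2\rceil-1$, so that $2t<\ell$. Suppose the network has $t+1$ layers and makes at most $\tau\le n/\Lambda^{CL^3}$ CoT steps. A single reader of layer $t$ can reproduce its answer. It finds the final state of position $T$ with $H+1$ probes. For each head of each appended position, one more probe finds the best of the original positions, since their layer-$t$ states determine all their earlier states. The reader already knows the states of the appended positions. Its budget is therefore at most $R=2(\tau+1)\Lambda L$. Since $G\ge n/\Lambda^{O(L^3)}$, we have $R\le G/\Gamma^2$ when $C$ is large.

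Apply Lemma~\ref{lem:sens} to the background, now with one bit for each \emph{block}. Let $X^*$ be an independent background block. Replacing the random block $g$ by $X^*$ changes the record with probability at most $2(t+1)/n+R\Gamma/G$. For proper $Q$, Lemma~\ref{lem:fresh} and \eqref{eq:clean} show that $X^Q$ is within $(\ell+1)/\sqrt D+2^{\ell+1}/D$ of the law of a background block. So the records with $X^Q$ and with $X^*$ in block $g$ differ with probability at most $\delta+1/\Gamma$. By a union bound, with probability at least $0.99$ the record is the same on all proper $Q$.

Every support in Theorem~\ref{thm:cone} is a proper subset of $[0,\ell]$. Hence, under (P1)--(P3), each position has the same layer-$t$ state on input $[0,\ell]$ as on some proper $Q$. By Lemma~\ref{lem:agree}, the network gives the same answer on the inputs $\emptyset$ and $[0,\ell]$. But $\omega_L=L+1$ exactly when some block has a crossing. Input $[0,\ell]$ has one, and input $\emptyset$ has none if block $g$ is clean.

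In both parts, with probability at least $0.97$ the network gives one answer on two inputs, while the correct answer is $L+1$ on one and smaller on the other. The distribution of the two inputs does not depend on the network. The same conclusion therefore holds for a randomized network that uses the same coins on both. A network as in the statement would be right on both with probability at least $1/3$, which is a contradiction.

Finally, there are at most $n$ vertices. For $d\ge C\log_2n$, normalized random sign vectors show that their unit vectors can be chosen with pairwise inner products at most $1/2$. A chain of weight less than $L+1$ then has weight at most $L+1/2$. So no answer is at distance less than $1/4$ from both correct values.
\end{proof}

To pass to finite temperature we replace averages by samples, as in Maurey's empirical method \cite{Pisier1981}.

\begin{corollary}[Softmax Attention at Every Temperature]\label{cor:soft}
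Let $L,n,\Lambda$ be as in Theorem~\ref{thm:main}, with $C$ enlarged, and let $d\ge C\log_2n$. Consider $(1/\Lambda)$-robustly accurate softmax networks with at most $\Lambda$ heads and $\Lambda n$ positions, of any width and temperature. The least number of layers for $Y^{(L)}$ is exactly $L$. For $\omega_L$ it is exactly $\lceil L/2\rceil+1$, even if $n/\Lambda^{CL^3}$ CoT steps are allowed.
\end{corollary}

\begin{proof}
We have $\Lambda\ge\log_2n\ge CL^3\ge20(L+3)^2$, so Lemma~\ref{lem:upper} gives the upper bounds.

A randomized hard head can sample a position from the softmax weights. It adds independent standard Gumbel variables to $\beta$ times the scores and takes the maximum \cite{Jang2017}. For $\beta=\infty$, it breaks ties by a uniformly random order. Replace each softmax head by $h=64\Lambda^3$ such heads, with independent coins at every position and layer, and average the sampled values.

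Given the current states, the distance from this average to the softmax output has mean at most $h^{-1/2}\le1/(2\Lambda)$. One sample changes the distance by at most $2/h$. By the bounded differences inequality \cite{McDiarmid1989}, the distance exceeds $1/\Lambda$ with probability at most $\exp(-h/(8\Lambda^2))\le n^{-8}$. A network with at most $L$ layers evaluates at most $n^5$ heads. So, with probability at least $2/3$, the simulation is one of the perturbed runs allowed by robustness, and its error is less than $1/4$. It uses at most $64\Lambda^4\le\Lambda^{10}$ heads per layer. Apply Theorem~\ref{thm:main} with $\Lambda^{10}$ in place of $\Lambda$.
\end{proof}

\section{Discussion}

The two kinds of chain in a score matrix have exponentially different costs in depth. A greedy chain gives each token one successor, so partial chains can be joined by doubling. In our inputs each edge has about $D$ equally good continuations. The right one can be recognized only after a signal from an end of the path has reached it. Theorem~\ref{thm:cone} shows that wider states and better feed-forward maps do not change this. Thus the rate of one hop per layer proposed in \cite{Alpay2026} is the optimal rate, although it does not follow from the limit $\beta\to\infty$ alone. Depth and chain of thought are also far from interchangeable here. With $n^{o(1)}$ heads and $n^{1+o(1)}$ positions, removing one layer raises the number of steps needed for $\omega_L$ from zero to $n^{1-o(1)}$.

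Each resource in our statements must be bounded in some way. With $n$ CoT steps, one layer can read the whole input, so the exponent of the CoT bound is sharp. With $\lceil n^{1/t}\rceil$ heads, every position can collect the whole input in $t$ layers. With $O(n^3)$ scratch positions, repeated tropical squaring takes $O(\log L)$ layers. Without any robustness requirement, one uniform softmax head of unlimited width can transmit all the tokens in disjoint coordinates.

Two questions remain open. First, we have not located the numbers of heads or positions at which the first layer can be saved, and we do not claim that the exponent of order $1/L^3$ is optimal. Second, our argument does not cover narrow softmax encoders that rely on exact averages. General lower bounds for such encoders would imply new circuit lower bounds \cite{Chen2024}. Corollary~\ref{cor:soft} does show that, for fixed $L$ and within our bounds on heads and positions, any softmax network faster than Bellman--Ford must fail under some perturbation of size $n^{-\Omega(1/L^3)}$.

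\end{document}
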